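\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dh}{\widehat\Delta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Lap}{Lap}

\title{Local Optimality of Asynchronous Coagent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Coagent policy gradient algorithms} (CPGAs) let each unit of a stochastic
network learn from its own inputs, its own outputs, and a shared reward. They are
known to drive the policy gradient to zero, even in asynchronous and recurrent
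networks. We show that this falls short of local optimality: for every polynomial
step size there is a network on which the standard CPGA converges to a saddle
point with positive probability. We then prove that, with either logarithmic step
sizes or small local Gaussian perturbations, bounded iterates almost surely
converge to a set of true local maxima. The objective may be any analytic
function, with saddles of any order. For the perturbed rule with $d$ parameters,
step size $n^{-a}$, and temperature $n^{-b}$, where $0<b<a-1/2<1/2$, this
guarantee holds for all networks if and only if $b\le 2(1-a)/(d+1)$.
\end{abstract}

\section{Introduction}

A \emph{coagent network} is a reinforcement learning policy built from stochastic
units, called \emph{coagents}, each of which runs its own learning algorithm
\citep{thomasbarto}. The units may execute at different times and may be
connected in cycles. The \emph{asynchronous coagent policy gradient theorem}
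(ACPGT) of \citet{kostas20} states that their expected local updates together
form the gradient of the expected return $J$. In this paper we study where these
updates lead.

\citet{kostas20} describe their result as convergence to locally optimal
policies. Its formal content is that, under Robbins--Monro step sizes and
technical conditions, $J$ converges and $\nabla J\to0$. The usual way to pass
from a vanishing gradient to a local maximum is to assume that every saddle is
\emph{strict}, meaning that the Hessian there has a positive eigenvalue. Very
small coagent networks violate this assumption. If three coagents emit signs with
means $\tanh\theta^1,\tanh\theta^2,\tanh\theta^3$ and are rewarded with the
product of the signs, then the gradient and the Hessian both vanish at the
uniform policy, which is not a local maximum.

We prove local optimality without any assumption on the Hessian, and without
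assuming that critical points are isolated or that the problem is generic. Our
conclusion is in fact stronger than local optimality: no continuous path leads
from a limit point to a better policy without first passing through a worse one.

This paper contributes \textbf{1)} a proof that the usual update, with step size
$(\ln n)^{-\kappa}$ for $1<\kappa<2$, avoids saddles of every order using only
its own sampling noise, \textbf{2)} the same guarantee for Robbins--Monro step
sizes when each coagent adds Gaussian noise to its own update, \textbf{3)}
counterexamples showing that no polynomial step size suffices in the first result
and that the exponent in the second is exact in every dimension, and \textbf{4)}
almost sure convergence of the perturbed tabular option-critic to the globally
optimal return.

\section{Related Work}

\citet{williams} introduced REINFORCE for networks of stochastic units, and
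\citet{thomas11} developed the idea into CPGAs. \citet{kostas20} proved the
gradient identity for asynchronous recurrent networks. \citet{zini} and
\citet{kostas23} extended it to shared parameters. These identities do not
distinguish maxima from other critical points. For general policy gradient
methods, \citet{zhang} obtain approximate second-order stationarity, a condition
that the saddle in our three-coagent example satisfies exactly.

Almost sure avoidance of strict saddles goes back to \citet{pemantle90}.
\citet{mertikopoulos} treat manifolds of strict saddles, and \citet{qiu} remove
the requirement that the noise excite every direction. \citet{davis} obtain local
optimality after a generic linear perturbation of the objective, which removes
the degenerate saddles. \citet{lihu} show that Gaussian noise avoids certain
nonsmooth critical points. None of these results covers a degenerate saddle of a
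given smooth objective.

Two lines of work are closest to ours. In one dimension, \citet{pemantle91} and
\citet{karatapanis} show that degenerate saddles can attract the iterates, and
the latter finds the step size threshold for a saddle of a given order. In any
dimension, \citet{azizian} use large deviations to show that the invariant
measure of constant-step stochastic gradient descent gives little mass to
non-optimal critical components. We obtain almost sure convergence in every
dimension, under schedules that do not depend on the objective. To our knowledge,
this and the threshold $2(1-a)/(d+1)$ are new for stochastic gradient methods in
general.

Gaussian perturbations come from \emph{simulated annealing} \citep{hks,gelfand},
and \citet{phansalkar} used them in networks of learning automata. At a
temperature of order $1/\ln n$, annealing converges in probability to global
optima. We work at polynomially small temperatures, where local maxima do trap
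the iterates, and ask when nothing else can.

Our proofs borrow several techniques. Bounding a Dirichlet form along paths is the
method of \citet{hks}, whose spectral gap bounds already have polynomial
prefactors; the exact worst-case exponent is what we add. Combining capacities
with elliptic estimates follows \citet{bovier}. The comparison with a diffusion
follows \citet{raginsky}, with a refinement for centered noise in the spirit of
\citet{das}. Our multidimensional trap uses the known drift of noisy gradient
methods toward flat regions \citep{liwangarora} and a variant of the balancedness
invariant of \citet{du}.

\section{Background}

We use the model of \citet{kostas20}. The environment is a Markov decision process
(MDP) with finite state, action, and reward sets and discount $\gamma\in(0,1)$.
There are $m$ coagents with finite output sets. At atomic time step $t$ they are
visited in a fixed order. Coagent $i$ has local state
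$X^i_t=(S_t,U^{\rm pre}_t,U^{\rm all}_{t-1})$, consisting of the environment
state, the current outputs of earlier coagents, and all previous outputs. With
probability $\beta_i(X^i_t)$ it \emph{executes}, written $E^i_t=1$, and draws
$U^i_t\sim\pi_i(X^i_t,\cdot,\theta^i)$. Otherwise $E^i_t=0$ and
$U^i_t=U^i_{t-1}$. The outputs determine the action, and the law of
$(S_0,U^{\rm all}_{-1})$ is fixed. Let $G_t=\sum_{k\ge0}\gamma^kR_{t+k}$ and
$J(\theta)=\E[G_0\mid\theta]$.

The parameter $\theta=(\theta^1,\dots,\theta^m)$ lies in $\Theta$, which is either
$\R^d$ or the torus $\mathbb T^d=\R^d/2\pi\mathbb Z^d$. We allow weight decay
$\lambda\ge0$, with $\lambda=0$ on the torus, and maximize
\[
f(\theta)=J(\theta)-\tfrac\lambda2|\theta|^2 .
\]

\begin{assumption}
Each $\pi_i(x,u,\cdot)$ is real analytic, and $f$ is not constant.
\end{assumption}

Two parameterizations will be used. A \emph{log-linear} network has $\Theta=\R^d$
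and $\pi_i(x,u,\theta^i)\propto\exp(\theta^i\cdot\phi_i(x,u))$ for arbitrary
features $\phi_i$. In a \emph{tabular} network, each coagent reads some fixed
function of its local state, called its observation. If it has $k$ outputs, it
stores angles $\vartheta_1,\dots,\vartheta_{k-1}$ for each observation and selects
output $j$ with probability
\begin{equation}\label{eq:tab}
q_j\prod_{l<j}(1-q_l),\qquad q_j=\frac{1+\sin\vartheta_j}2\ \ (j<k),\qquad q_k=1 .
\end{equation}
Here $\Theta=\mathbb T^d$ maps onto the \emph{policy space} $\Pi$, the product of
all the probability simplices, including the deterministic policies.

Let $\psi_t\in\R^d$ have $i$th block
$E^i_t\,\partial\ln\pi_i(X^i_t,U^i_t,\theta^i)/\partial\theta^i$. The local
updates from one episode form the vector
\[
\Dh=\sum_{t\ge0}\gamma^tG_t\psi_t .
\]
The next two properties are proved in Section~\ref{app:props} of the supplementary
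material. The identity in Property~\ref{p:grad} is the ACPGT.

\begin{prop}\label{p:analytic}
$f$ is real analytic.
\end{prop}
\begin{prop}\label{p:grad}
$\E[\Dh\mid\theta]=\nabla J(\theta)$, and $\E[|\Dh|^2\mid\theta]$ is bounded on
compact sets.
\end{prop}

We write $\theta_n$ for the parameters in episode $n$, $\Dh_n$ for that episode's
update, and $\F_n$ for the history before it. The \emph{limit set} of
$(\theta_n)$ is the set of its accumulation points. A bounded sequence converges
to its limit set, and on the torus every sequence is bounded. The letters $c,C$
denote positive constants that may change from line to line, and $x_n\asymp y_n$
means $cy_n\le x_n\le Cy_n$ for large $n$.

A \emph{summit} of $f$ is a nonempty compact connected set $\Lambda$ on which $f$
takes a constant value $f_*$, such that $f<f_*$ at all other points of some
neighborhood of $\Lambda$. Every point of a summit is a local maximum. Moreover, a
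summit is an entire connected component of $\{f\ge f_*\}$.

\section{The Coagent Local Optimality Theorem}

Consider the standard CPGA,
\begin{equation}\label{eq:plain}
\theta_{n+1}=\theta_n+\alpha_n(\Dh_n-\lambda\theta_n).
\end{equation}
We first reduce local optimality to escape from certain sets, and then show that
sampling noise achieves this escape. The proofs for this section are in
Sections~\ref{app:props} and~\ref{app:plain}.

\subsection{Leaky Sets}

Write a recursion as $\theta_{n+1}=\theta_n+\alpha_n\nabla f(\theta_n)+e_n$, with
$\alpha_n\to0$ and $\sum\alpha_n=\infty$, and consider the condition
\begin{equation}\label{eq:noise}
\lim_{n\to\infty}\max\Big\{\Big|\sum_{j=n}^ke_j\Big|:\ \sum_{j=n}^k\alpha_j\le T\Big\}=0
\quad\text{for every }T>0 .
\end{equation}
Our starting point is a known result.

\begin{lemma}[{\citealp[Proposition 4.1, Theorem 5.7, Proposition 6.4]{benaim}},
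with Sard's theorem]\label{l:benaim}
If $f$ is smooth, $(\theta_n)$ is bounded, and \eqref{eq:noise} holds, then the
limit set is a nonempty compact connected set of critical points on which $f$ is
constant.
\end{lemma}

Call a nonempty bounded open set $D$ \emph{leaky} if there are $\ell<\infty$ and
$\delta\in(0,1]$ such that, for every $x\in D$ and $r\in(0,1]$, some Lipschitz
curve $z:[0,T]\to\Theta$ with $z(0)=x$ satisfies:
\begin{itemize}
\item[(L1)] $\dist(z(T),D)\ge\delta$;
\item[(L2)] its length is at most $\ell$, and $T\le\ell/r$;
\item[(L3)] $f(z(t))\ge f(x)$ for all $t$;
\item[(L4)] $|\dot z(t)-\nabla f(z(t))|\le2r$ for almost all $t$.
\end{itemize}
The following lemma supplies these curves, however degenerate the critical points
are.

\begin{lemma}\label{l:geom}
Let $f$ be analytic, and let $\Lambda$ be a nonempty compact connected set of
critical points on which $f$ is constant. Then $\Lambda$ is a summit or is
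contained in a leaky set.
\end{lemma}

Combining Lemmas~\ref{l:benaim} and~\ref{l:geom} gives the reduction.

\begin{lemma}\label{l:reduce}
Suppose that \eqref{eq:noise} holds almost surely on the event that $(\theta_n)$
is bounded. Suppose also that $\Pr(\theta_n\in\mathcal K\text{ for all }n\ge n_0)=0$
for every $n_0$ and every compact subset $\mathcal K$ of a leaky set. Then almost
surely $(\theta_n)$ is unbounded or its limit set is a summit.
\end{lemma}

\subsection{Sampling Noise Finds the Leak}

We now take $e_n=\alpha_n\xi_n$. For \eqref{eq:plain},
$\xi_n=\Dh_n-\nabla J(\theta_n)$.

\begin{assumption}\label{a:noise}
$\xi_n$ is $\F_{n+1}$-measurable and $\E[\xi_n\mid\F_n]=0$. For each compact set
there are $c,C$ such that $|\xi_n|\le C$ and $\Cov(\xi_n\mid\F_n)\succeq cI$
whenever $\theta_n$ is in that set.
\end{assumption}

A fixed deviation from the gradient flow, over a fixed time, has probability at
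most about $\exp(-c/\alpha_n)$. The next lemma shows that following a leak is far
more likely.

\begin{lemma}\label{l:steer}
Let Assumption~\ref{a:noise} hold, let $\alpha_n\asymp(\ln n)^{-\kappa}$ with
$\kappa>0$, and let $D$ be leaky. There is $C$ such that, for large $n$, on the
event $\theta_n\in D$,
\[
\Pr\big(\theta_j\notin D\text{ for some }n\le j\le n+C\alpha_n^{-3/2}\mid\F_n\big)
\ge\exp(-C/\sqrt{\alpha_n}).
\]
\end{lemma}

Log-linear networks generate the required noise by themselves, in every direction
that affects their behavior.

\begin{prop}\label{p:excite}
For a log-linear network with positive rewards, $\Dh$ is uniformly bounded. There
is a subspace $W\subseteq\R^d$ such that $J$ depends only on the orthogonal
projection of $\theta$ to $W$, $\Dh\in W$ almost surely, and $\Cov(\Dh\mid\theta)$
is positive definite on $W$, uniformly for $\theta$ in compact sets.
\end{prop}

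Rewards can always be made positive by adding a constant, which shifts $J$ by a
constant.

\subsection{The Coagent Local Optimality Theorem}

We choose step sizes that make the first of the two probabilities above summable
and the second not summable.

\begin{thm}[Coagent Local Optimality Theorem]\label{t:plain}
Let $f$ be any analytic function on $\Theta$, and let
$\theta_{n+1}=\theta_n+\alpha_n(\nabla f(\theta_n)+\xi_n)$, where
Assumption~\ref{a:noise} holds and $\alpha_n\asymp(\ln n)^{-\kappa}$ with
$1<\kappa<2$. Then almost surely $(\theta_n)$ is unbounded or its limit set is a
summit of $f$.
\end{thm}

\begin{cor}\label{c:loglinear}
Take any asynchronous recurrent log-linear network with positive rewards, any
$\lambda>0$, and any initial parameters. With the step sizes of
Theorem~\ref{t:plain}, the iterates of \eqref{eq:plain} are bounded, and almost
surely their limit set is a summit of $f$.
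\end{cor}

\section{Polynomial Step Sizes}

To return to Robbins--Monro step sizes, we let each coagent perturb its own
parameters. The \emph{perturbed CPGA} is
\begin{equation}\label{eq:pert}
\theta_{n+1}=\theta_n+\alpha_n\big(\clip_n(\Dh_n)-\lambda\theta_n\big)
+\sqrt{2\alpha_n\eps_n}\,Z_n,\qquad
\alpha_n\asymp n^{-a},\quad \eps_n=\bar\eps\,2^{-b\lfloor\log_2n\rfloor}.
\end{equation}
Here $\bar\eps>0$, the $Z_n$ are fresh standard Gaussian vectors, and $\clip_n$
truncates each coordinate at $\pm\sqrt{\eps_n/\alpha_n}$. The \emph{temperature}
$\eps_n\asymp n^{-b}$ is constant between successive powers of two. The rule acts
coordinate by coordinate, so it needs no new communication between coagents.
Clipping is included because $\Dh$ can be large near deterministic policies. If
$b<a$, it eventually has no effect on bounded updates.

\subsection{Local Optimality for the Perturbed CPGA}

Fix a leaky set $D$. On $\R^d$, modify $f$ outside the $(\ell+2)$-neighborhood of
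$D$ so that it is smooth with compact support. Let $Y$ solve
\[
dY_t=\nabla f(Y_t)\,dt+\sqrt{2\eps}\,dB_t ,
\]
and let $\tau$ be its exit time from $D$. The following estimate is the source of
the threshold. It and the next lemma are proved in Section~\ref{app:pert}.

\begin{lemma}\label{l:exit}
$\sup_{x\in D}\E_x\tau=o(\eps^{-(d+1)/2})$ as $\eps\to0$.
\end{lemma}

\begin{lemma}\label{l:compare}
Let $0<b<a-1/2$, and let $\mathcal K\subset D$ be compact. For $n=2^k$, put
$\eps=\eps_n$ and $t_j=\sum_{i=n}^{j-1}\alpha_i$. Uniformly on the event
$\theta_n\in\mathcal K$, as $k\to\infty$,
\[
\Pr(\theta_j\in\mathcal K\text{ for }n\le j\le2n\mid\F_n)
=\Pr\nolimits_{\theta_n}(Y_{t_j}\in\mathcal K\text{ for }n\le j\le2n)+o(1).
\]
\end{lemma}

\begin{thm}[Perturbed Coagent Local Optimality Theorem]\label{t:pert}
Take any asynchronous recurrent network satisfying Assumption 1. Suppose that
\[
\tfrac12<a<1,\qquad 0<b<a-\tfrac12,\qquad b\le\frac{2(1-a)}{d+1}.
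\]
Then almost surely the iterates of \eqref{eq:pert} are unbounded or their limit
set is a summit of $f$.
\end{thm}

\begin{proof}
We check the hypotheses of Lemma~\ref{l:reduce}. For \eqref{eq:noise}, it suffices
to treat the event $\sup_n|\theta_n|\le R$ for each integer $R$. By
Property~\ref{p:grad}, when $|\theta_n|\le R$,
\begin{equation}\label{eq:bias}
\big|\E[\clip_n(\Dh_n)\mid\F_n]-\nabla J(\theta_n)\big|
\le\sqrt{\alpha_n/\eps_n}\;\E[|\Dh_n|^2\mid\F_n]\le C\sqrt{\alpha_n/\eps_n}\to0 .
\end{equation}
The conditionally centered parts of
$\alpha_n\clip_n(\Dh_n)\mathbf 1\{|\theta_n|\le R\}$ have an almost surely
convergent sum, since $\sum\alpha_n^2<\infty$. In the window in \eqref{eq:noise},
each coordinate of the Gaussian sum has variance at most $2T\eps_n$. Its maximum
therefore exceeds a fixed positive level with probability at most
$Ce^{-c/\eps_n}$, which is summable. This proves \eqref{eq:noise}.

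Now let $\mathcal K$ be a compact subset of a leaky set $D$, and use the notation
of Lemma~\ref{l:compare}. The bound on $b$ gives
$t_{2n}\ge cn^{1-a}\ge c\eps^{-(d+1)/2}$. By Lemma~\ref{l:exit} and Markov's
inequality, $\tau<t_{2n}$ with probability $1-o(1)$. The mesh of the grid $(t_j)$
tends to zero, the drift is bounded, and $\dist(\mathcal K,D^c)>0$. So, by the
strong Markov property, $Y$ is outside $\mathcal K$ at the first grid time after
$\tau$ with probability $1-o(1)$. These bounds are uniform in the starting point.
By Lemma~\ref{l:compare}, the probability that the iterates stay in $\mathcal K$
throughout $[2^k,2^{k+1}]$ tends to zero, as required.
\end{proof}

For tabular networks this gives a guarantee about the return itself, with no
regularization and no boundedness hypothesis.

\begin{cor}\label{c:tab}
Run \eqref{eq:pert} on any asynchronous recurrent tabular network, from any
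initial parameters, with a schedule as in Theorem~\ref{t:pert}. Almost surely the
limit set of the policies is a summit of $J$ in $\Pi$. In particular,
$J(\theta_n)$ converges and every limiting policy is locally optimal in $\Pi$.
\end{cor}

\subsection{The Threshold Is Sharp}

In one dimension, iterates get trapped at a saddle when their remaining noise is
too small to carry them past it. In higher dimensions they can be trapped even
when the total noise variance is infinite. The way out may be a ridge that narrows
away from the saddle, and fluctuations across the ridge then push the iterates
back. Section~\ref{app:trap} turns this mechanism into the following theorem.

\begin{thm}[Sharpness]\label{t:sharp}
\textbf{(i)} Let $d\ge1$, $1/2<a<1$, and $2(1-a)/(d+1)<b<a$. There are an MDP and
a tabular network with $d$ parameters such that, from any initial parameters, with
positive probability no limiting policy of \eqref{eq:pert} is locally optimal.

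\textbf{(ii)} Let $0<a\le1$ and $\lambda\ge0$. There are an MDP with positive
rewards and a log-linear network with the following property. For every large
$n_0$, rule \eqref{eq:plain} with $\alpha_n=(n+n_0)^{-a}$, started anywhere in
some nonempty open set, converges with probability at least $1/2$ to a point that
is not a local maximum of $f$.
\end{thm}

Thus, for $0<b<a-1/2<1/2$, the perturbed CPGA reaches local optima on all tabular
networks with $d$ parameters if and only if
\[
b\le\frac{2(1-a)}{d+1},\qquad\text{that is,}\qquad
\sum_n\alpha_n\eps_n^{(d+1)/2}=\infty .
\]
The threshold lies inside this range of $b$ whenever $a>\frac12+\frac1{d+3}$. Part
(ii), with $\lambda=0$ and $a>1/2$, shows that the step size conditions of
\citet{kostas20} do not ensure local optimality. It does not conflict with their
formal result, which asserts stationarity.

\section{Applications to Past and Future Work}

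The proof of Theorem~\ref{t:pert} uses the network only through
Properties~\ref{p:analytic} and~\ref{p:grad}. It therefore applies to any
nonconstant analytic objective with an unbiased gradient estimator of locally
bounded variance. In particular, it covers the shared parameters of \citet{zini}
and \citet{kostas23}: take $\psi_t$ to be the sum of the executing coagents'
scores, and the proofs of both properties are unchanged. A learned execution
function is covered by treating it as one more binary coagent. As in
\citet{kostas20}, our episodes are infinite, but any finite-episode estimator with
Property~\ref{p:grad} may be used in \eqref{eq:pert}.

The results have limits. They require analytic policies and $\gamma<1$, whereas
the ACPGT is stated for differentiable policies and allows $\gamma=1$. They are
asymptotic, and the summit reached need not be a single point.
Corollary~\ref{c:loglinear} concerns the objective with weight decay, because
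without it a log-linear network may have no finite maximizer. Finally, for the
unperturbed rule we do not settle step sizes that decay at least as fast as
$(\ln n)^{-2}$ but more slowly than every power of $n$.

\section{Case Study: Option-Critic}

\citet{kostas20} express the option-critic \citep{bacon} as three coagents. A
termination coagent observes $(S_t,\omega_{t-1})$, where $\omega_{t-1}$ is the
previous option. An option-selecting coagent observes $S_t$ and executes upon
termination. An action coagent observes $(S_t,\omega_t)$.

In this setting a summit is worth more than a local maximum. Even a two-step MDP
can have return $p(2q-1)$, where $p$ is the probability of entering a state and
$q$ is the probability of acting well there. The policy $p=q=0$ is a suboptimal
local maximum, but it lies on no summit.

\begin{cor}
For the tabular option-critic trained as in Corollary~\ref{c:tab}, with any
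initial state distribution, $J(\theta_n)$ converges almost surely to the optimal
return of the MDP.
\end{cor}

\begin{proof}
As in the augmented-MDP view of options \citep{levy}, regard the three decisions
as steps of one finite decision process. Its states are the pairs (coagent,
observation), and it discounts only after the action step. Then $\Pi$ is its set
of stationary policies. Each Bellman operator $T_\pi$ is monotone, and $T_\pi^3$
is a contraction. Let $v_\pi$ be its fixed point and let $\pi'$ be greedy for
$v_\pi$. For $\pi_s=(1-s)\pi+s\pi'$ we have $T_{\pi_s}v_\pi\ge v_\pi$, and hence
$v_{\pi_s}\ge v_\pi$. Policy iteration therefore joins any $\pi$ to an optimal
policy by finitely many segments in $\{J\ge J(\pi)\}$. If $\pi$ is on a summit,
this path cannot leave the summit, so $\pi$ is optimal in $\Pi$. The optimum over
$\Pi$ equals that of the MDP, since the action coagent can ignore the option and
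play an optimal policy. Now apply Corollary~\ref{c:tab}.
\end{proof}

\section{Conclusion}

We have strengthened the convergence guarantee for asynchronous recurrent coagent
networks from stationarity to local optimality, with no restriction on the
degeneracy of saddles. Logarithmic step sizes achieve this with the network's own
sampling noise, and polynomial step sizes in general do not. Local Gaussian
perturbations restore the guarantee, up to an exact threshold determined by the
number of parameters. Finite-time bounds, and better thresholds for particular
architectures, remain open.

\appendix

\section{Properties of Coagent Networks}\label{app:props}

\begin{proof}[Proof of Property~\ref{p:analytic}]
The pair $(S_t,U^{\rm all}_{t-1})$ is a finite Markov chain. Its transition matrix
$P_\theta$ and expected reward vector $r_\theta$ are polynomials in the numbers
$\pi_i(x,u,\theta^i)$. If $\mu$ is its initial law, then
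$J(\theta)=\mu^\top(I-\gamma P_\theta)^{-1}r_\theta$, and the inverse exists for
every $\theta$.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:grad}]
We include the identity because our policies may assign probability zero. Write
$\pi=\pi_i(x,u,\cdot)$, and let $L>0$ bound $|\nabla\pi|$ and $\|\nabla^2\pi\|$
within distance $1$ of a given compact set. On that set, Taylor's theorem gives
$0\le\pi(\theta-\nabla\pi/L)\le\pi-|\nabla\pi|^2/(2L)$. Hence
$|\nabla\pi|^2\le2L\pi$, and $\E|\psi_t|^2\le C$ uniformly in $t$. Minkowski's
inequality now bounds $\E|\Dh|^2$.

Let $p_\theta(h)$ be the probability of a history $h$ through time $t$. If it is
positive, then $\nabla p_\theta(h)=p_\theta(h)\sum_{s\le t}\psi_s$. If it is zero,
then $\theta$ minimizes it and its gradient vanishes. Thus
$\nabla\E R_t=\E[R_t\sum_{s\le t}\psi_s]$, which is $O(t+1)$ locally uniformly.
Multiply by $\gamma^t$, sum over $t$, and exchange the absolutely convergent sums.
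\end{proof}

\begin{proof}[Proof of Property~\ref{p:excite}]
The score of an execution is $\phi_i(x,u)$ minus its mean over $u$. Scores and
returns are bounded, so $\Dh$ is bounded. Since all $\pi_i$ are positive, the set
of finite histories of positive probability does not depend on $\theta$. Call
$(i,x)$ \emph{used} if coagent $i$ executes in local state $x$ in such a history.
Regard $\phi_i$ as a vector in the $i$th block of $\R^d$, and let $W$ be the span
of the differences $\phi_i(x,u)-\phi_i(x,u')$ over used pairs. All scores lie in
$W$, and the policies at used pairs depend only on the projection of $\theta$ to
$W$.

Fix a unit vector $v\in W$. Choose a shortest positive-probability history that
leads to an execution at which $u\mapsto v\cdot\phi_i(x,u)$ is not constant. All
earlier scores are orthogonal to $v$. Extend this history through time $T$ so that
this execution and all later ones select an output maximizing $v\cdot\phi_i$. The
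first of these scores has a fixed positive inner product with $v$, and the others
have nonnegative inner products. Every $G_t$ is bounded below by a positive
constant. So, for large $T$, we have $v\cdot\Dh\ge c-C\gamma^T>0$ on an event of
positive probability. The same argument for $-v$ shows that $v\cdot\Dh<0$ with
positive probability. Hence its variance is positive. The covariance is continuous
in $\theta$, as a uniform limit of covariances of finite-horizon truncations, and
compactness gives the uniform bound.
\end{proof}

\section{Complete Local Optimality Proofs}\label{app:plain}

We use two facts from real analytic geometry \citep[Sections 2 and 6]{bm}.
\begin{itemize}
\item[(F1)] (\L ojasiewicz inequality.) If $f$ is analytic, then near any point $x$
we have $|\nabla f|\ge c|f-f(x)|^\rho$ for some $c>0$ and $\rho\in(0,1)$.
\item[(F2)] A compact semianalytic set has finitely many connected components. Any
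two points of one component are joined within it by a curve whose length is
bounded by a constant depending only on the set.
\end{itemize}
For the torus, apply (F2) through its standard embedding in $\R^{2d}$.

\begin{proof}[Proof of Lemma~\ref{l:geom}]
Let $f=f_*$ on $\Lambda$. Let $B$ be a closed ball with $\Lambda$ in its interior,
or the whole torus. Let $\Gamma$ be the component of $B\cap\{f\ge f_*\}$ that
contains $\Lambda$. By (F1), (F2), and compactness, for small $\delta$ the set
$N=\{\dist(\cdot,\Lambda)\le2\delta\}$ satisfies
\begin{equation}\label{eq:loj}
N\cap\{f\ge f_*\}\subseteq\Gamma,\qquad |\nabla f|\ge c|f-f_*|^\rho\ \text{ on }N .
\end{equation}
If $\Gamma=\Lambda$, then $\Lambda$ is a summit. Otherwise pick
$w\in\Gamma\setminus\Lambda$, decrease $\delta$ so that $w\notin N$, and put
$D=\{\dist(\cdot,\Lambda)<\delta\}$. We build a curve from $x\in D$ and stop it as
soon as its distance to $\Lambda$ reaches $2\delta$. This will give (L1).

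Along a nonconstant solution of $\dot y=\nabla f(y)$ in $N$, the value $f$ is
strictly increasing. Except at the at most one time when $f=f_*$, \eqref{eq:loj}
gives
\[
\frac d{dt}\Big(\operatorname{sign}(f-f_*)\,|f-f_*|^{1-\rho}\Big)
=(1-\rho)|f-f_*|^{-\rho}|\nabla f|^2\ge c|\dot y| .
\]
Such trajectories therefore have uniformly bounded length. One that is never
stopped converges to a critical point in $N$. By \eqref{eq:loj}, every critical
point in $N$ has value $f_*$ and lies in $\Gamma$.

The curve has at most three pieces. First, traverse the gradient trajectory from
$x$ at speed $|\nabla f|+r$; this piece is empty if $x$ is critical. Unless
stopped, it reaches a critical point in $\Gamma$ in finite time, and then
$f(x)\le f_*$. Second, move from that point toward $w$ at speed $r$, along a curve
in $\Gamma$ given by (F2), until stopped or until $|\nabla f|=r$. In the latter
case, third, traverse the gradient trajectory from the current point at speed
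$|\nabla f|+r$. On this piece $f$ immediately exceeds $f_*$, so the trajectory
cannot converge to a critical point in $N$ and must be stopped.

The total length is bounded independently of $x$ and $r$, and the speed is at
least $r$, which gives (L2). Each piece satisfies (L3). Finally,
$|\dot z-\nabla f(z)|$ equals $r$ on the first and third pieces and is at most
$2r$ on the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:reduce}]
There are countably many finite unions of closed balls with rational centers and
radii. So almost surely the iterates do not eventually remain in any such union
that lies inside a leaky set. Suppose that they are bounded, that
\eqref{eq:noise} holds, and that their limit set $\Lambda$ is not a summit. By
Lemmas~\ref{l:benaim} and~\ref{l:geom}, $\Lambda$ is a compact subset of a leaky
set $D$. Some such union lies in $D$ and contains $\Lambda$ in its interior. The
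iterates eventually remain in it, so this case has probability zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:steer}]
Condition on $\F_n$. Put $r=\sqrt{\alpha_n}$, and take the curve $z$ from
$\theta_n$ given by leakiness. Let $t_j=\sum_{i=n}^{j-1}\alpha_i$, and let $N$ be
the last index with $t_N\le T$. For $n\le j\le2n$ we have $\alpha_j\asymp r^2$,
and $t_{2n}>\ell/r$ for large $n$. Thus $N<2n$ and $N-n\le Cr^{-3}$. Define
\[
y_j=\theta_j-z(t_j),\qquad s_j=1-|y_j|^2/r^2 .
\]
We claim that for $n\le j<N$,
\begin{equation}\label{eq:barrier}
\E[(s_{j+1})_+^2\mid\F_j]\ge(1-Cr^2)(s_j)_+^2 .
\end{equation}
This is trivial if $s_j\le0$. Otherwise $|y_j|<r$, so $\theta_j$ lies in a fixed
compact set. By (L4) and the local Lipschitz continuity of $\nabla f$, we have
$y_{j+1}=y_j+\alpha_j\xi_j+O(r^3)$. Therefore
\[
h:=s_{j+1}-s_j=-2\alpha_jr^{-2}\,y_j\cdot\xi_j+O(r^2),
\]
and $\E[h\mid\F_j]\ge-C_1r^2$. For a unit vector $v$, Assumption~\ref{a:noise}
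gives
\[
\E[(v\cdot\xi_j)_+\mid\F_j]=\tfrac12\E[|v\cdot\xi_j|\mid\F_j]
\ge\E[(v\cdot\xi_j)^2\mid\F_j]/(2C)\ge c .
\]
If $s_j\le1/2$, then $|y_j|\ge r/\sqrt2$. In that case
$\E[h_+\mid\F_j]\ge cr-Cr^2$, and so $\E[h_+^2\mid\F_j]\ge c_1r^2$ for large $n$.
It follows that
\[
\E[(s_{j+1})_+^2\mid\F_j]
\overset{\rm(a)}\ge s_j^2-2C_1r^2s_j+c_1r^2\mathbf 1\{s_j\le\tfrac12\}
\overset{\rm(b)}\ge(1-Cr^2)s_j^2 .
\]
Here \textbf{(a)} uses $(s+h)_+^2\ge s^2+2sh+h_+^2$ for $s>0$, which is checked
separately for $h\ge0$, $-s\le h<0$, and $h<-s$. Step \textbf{(b)} uses
$2C_1s\le c_1+C_1^2s^2/c_1$ when $s\le1/2$, and $s\le2s^2$ otherwise. This proves
\eqref{eq:barrier}.

Since $s_n=1$ and $s_N\le1$, iterating gives
$\Pr(s_N>0\mid\F_n)\ge(1-Cr^2)^{N-n}\ge e^{-C/r}$. When $s_N>0$, we have
$|\theta_N-z(T)|\le r+Cr^2<\delta$ for large $n$, so $\theta_N\notin D$ by (L1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:plain}]
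Apply the maximal Azuma--Hoeffding inequality to each coordinate of
$\alpha_j\xi_j\mathbf 1\{|\theta_j|\le R\}$. In the window in \eqref{eq:noise} we
have $\sum\alpha_j^2\le CT\alpha_n$. So the maximum exceeds a fixed positive level
with probability at most $2d\,e^{-c/\alpha_n}$, which is summable because
$\kappa>1$. By the Borel--Cantelli lemma, applied for each integer $R$,
\eqref{eq:noise} holds almost surely on the event of boundedness.

Let $D$ be leaky, and apply Lemma~\ref{l:steer} at the times $n=k^2$. For large
$k$, the interval in that lemma ends before $(k+1)^2$. The conditional probability
of leaving $D$ during it is at least $\exp(-C(\ln k)^{\kappa/2})$, which exceeds
$1/k$ for large $k$ because $\kappa<2$. The probability of remaining in $D$ from
time $n_0$ onward is thus at most $\prod_{k\ge k_0}(1-1/k)=0$.
Lemma~\ref{l:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:loglinear}]
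Once $\lambda\alpha_n\le1$, we have
$|\theta_{n+1}|\le(1-\lambda\alpha_n)|\theta_n|+C\alpha_n$, so the iterates are
bounded. Their component in $W^\perp$ is multiplied by $1-\lambda\alpha_n$ at each
step and tends to zero. By Property~\ref{p:excite} and Theorem~\ref{t:plain}, the
limit set of their component in $W$ is almost surely a summit of $f|_W$ (trivially
so if $W=\{0\}$). It is also a summit of $f$, because
$f(w+w')=f(w)-\frac\lambda2|w'|^2$ for $w\in W$ and $w'\in W^\perp$.
\end{proof}

\section{The Perturbed CPGA: Supplementary Proofs}\label{app:pert}

\subsection{Exit Time}

\begin{proof}[Proof of Lemma~\ref{l:exit}]
Write $\Lap$ for the Laplacian. Let $L\ge1$ bound $|\nabla f|$, $\|\nabla^2f\|$,
and $|\Lap f|$. Put $r=\sqrt\eps$ and fix $M>\sqrt L$. Constants may depend on $M$
and $D$, but not on $r$, which is taken small. Choose an open set $D'$ with smooth
boundary such that $\overline D\subset D'\subset\{\dist(\cdot,D)<\delta/2\}$. In
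Steps 1 and 2, $y$ is any point of $D$ with $|\nabla f(y)|\le Mr$, and the
constants do not depend on $y$.

\emph{Step 1: a chain of balls.} Let $h=\delta/(4L)$ and $\Phi(x)=x+h\nabla f(x)$.
The map $\Phi$ is $2$-Lipschitz and moves points by at most $\delta/4$. Since
$1/h\ge L$, for all $x,x'$ (lifted to $\R^d$ in the case of the torus),
\begin{equation}\label{eq:ball}
f(x')\ge f(x)+\nabla f(x)\cdot(x'-x)-\frac{|x'-x|^2}{2h}
\ge f(x)-\frac{|x'-\Phi(x)|^2}{2h}.
\end{equation}
Let $z$ be a curve from $y$ given by leakiness. Form a new curve from the segment
joining $y$ to $\Phi(y)$, whose length is at most $hMr$, followed by $\Phi\circ z$.
It has bounded length and ends at distance at least $3\delta/4$ from $D$. By
\eqref{eq:ball} and (L3), $f\ge f(y)-C\eps$ within distance $3r$ of it.

Mark $O(1/r)$ points on this curve, including its endpoints, with consecutive
distances at most $r$. Among sequences of marked points that join the endpoints in
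steps of at most $r$, take one with the fewest terms, $y=z_0,\dots,z_N$.
Nonconsecutive terms are more than $r$ apart. The balls $B_j=B(z_j,3r)$ therefore
have overlap bounded in terms of $d$. Moreover, $N\le C/r$, $B_0\subset D'$,
$B_N\cap D'=\emptyset$, and the weight $w=\exp((f-f(y))/\eps)$ satisfies $w\ge c$
on every $B_j$. Since $|\nabla f(y)|\le Mr$, also $w\le C$ on $B_0$.

\emph{Step 2: time spent in one ball.} Take a smooth $g$ with
$\mathbf 1_{B(y,r)}\le g\le\mathbf 1_{B(y,2r)}$. Let
$u(x)=\E_x\int_0^{\tau'}g(Y_t)\,dt$, where $\tau'\ge\tau$ is the exit time from
$D'$. Then $u$ is the smooth solution of
\[
\eps\Lap u+\nabla f\cdot\nabla u=-g\ \text{ in }D',\qquad u=0\ \text{ on }\partial D' .
\]
Extend $u$ by zero to a Lipschitz function, and let $\bar u=\max u$. Multiplying
the equation by $uw$ and integrating by parts gives
\begin{equation}\label{eq:energy}
\int|\nabla u|^2w=\frac1\eps\int guw\le Cr^{d-2}\bar u .
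\end{equation}
Let $m_j$ be the mean of $u$ on $B_j$, and let $I_j=\int_{B_j}|\nabla u|^2$. The
Poincar\'e inequality on a ball gives $\int_{B_j}(u-m_j)^2\le Cr^2I_j$.
Consecutive balls share a ball of radius $2r$, so
$(m_j-m_{j+1})^2\le Cr^{2-d}(I_j+I_{j+1})$. Hence
\begin{equation}\label{eq:chain}
r^{-d}\int_{B_0}u^2
\overset{\rm(a)}\le CNr^{2-d}\sum_jI_j
\overset{\rm(b)}\le Cr^{1-d}\int|\nabla u|^2w
\overset{\rm(c)}\le\frac{C\bar u}r,
\end{equation}
where \textbf{(a)} uses $m_N=0$ and the Cauchy--Schwarz inequality, \textbf{(b)}
uses Step 1, and \textbf{(c)} is \eqref{eq:energy}.

By the maximum principle, $\bar u$ is attained in $\overline{B(y,2r)}$. On
$B(0,3)$, the rescaled function $\tilde u(x)=u(y+rx)$ satisfies
$|\Lap\tilde u+\mathbf b\cdot\nabla\tilde u|\le1$, where
$\mathbf b(x)=\nabla f(y+rx)/r$ and $|\mathbf b|\le M+3L$. For such functions the
local maximum estimate \citep[Theorem 9.20]{gt} gives
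$\sup_{B(0,2)}\tilde u\le C(\|\tilde u\|_{L^2(B(0,3))}+1)$, with $C$ depending
only on $d$ and the bound on $\mathbf b$. With \eqref{eq:chain}, this gives
$\bar u\le C(\sqrt{\bar u/r}+1)$, so $\bar u\le C/r$. Thus, from any starting
point, the expected time in $B(y,r)$ before $\tau$ is at most $C/r$.

\emph{Step 3: total time.} Let $\mathcal N=\{y\in D:|\nabla f(y)|\le Mr\}$, and
choose a maximal $r$-separated subset of $\mathcal N$. The balls of radius $r$
about its points cover $\mathcal N$. The balls of radius $r/2$ are disjoint and
lie in $\{\dist(\cdot,D)\le1,\ |\nabla f|\le(M+L)r\}$. The volume of this set
tends to zero with $r$, because the critical set of a nonconstant analytic
function has measure zero. So there are $o(r^{-d})$ balls, and by Step 2 the
expected time in $\mathcal N$ before $\tau$ is $o(r^{-d-1})$, uniformly in the
starting point.

The exit time $\tau$ has finite mean by uniform ellipticity. With
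$A=\sup f-\inf f$, Dynkin's formula gives
\[
A\ge\E_x\int_0^\tau\big(|\nabla f|^2+\eps\Lap f\big)(Y_t)\,dt
\ge M^2\eps\big(\E_x\tau-o(r^{-d-1})\big)-L\eps\,\E_x\tau .
\]
Since $r^{d+1}\le\eps$, we obtain
$\limsup_{r\to0}r^{d+1}\sup_x\E_x\tau\le A/(M^2-L)$. Let $M\to\infty$.
\end{proof}

\subsection{Comparison with the Diffusion}

\begin{proof}[Proof of Lemma~\ref{l:compare}]
Work in $\R^d$, lifting from the torus if necessary. Consider the Euler chain
$\bar\theta_{j+1}=\bar\theta_j+\alpha_j\nabla f(\bar\theta_j)+\sqrt{2\alpha_j\eps}Z_j$
started at $\theta_n$. Alter \eqref{eq:pert} to take this Euler step whenever
$\theta_j\notin D$. This does not change the probability in the lemma.

Suppose $\theta_j\in D$. Subtract $\alpha_j\nabla f(\theta_j)$ from the increment
and divide by $\sqrt{2\alpha_j\eps}$. The result is $Z_j$ for the Euler chain, and
$Z_j+\nu$ for \eqref{eq:pert}, where
\[
\nu=\sqrt{\alpha_j/(2\eps)}\,\big(\clip_j(\Dh_j)-\nabla J(\theta_j)\big).
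\]
Given $\F_j$, the vector $\nu$ is independent of $Z_j$. Clipping gives
$|\nu|\le C$, Property~\ref{p:grad} gives $\E|\nu|^2\le C\alpha_j/\eps$, and
\eqref{eq:bias} gives $|\E\nu|\le C\alpha_j/\eps$. Let $\nu'$ be an independent
copy of $\nu$. Integrating the square of the likelihood ratio
$\E\,e^{x\cdot\nu-|\nu|^2/2}$ against the standard Gaussian law of $x$ gives
\[
\mathrm{KL}(Z_j+\nu\,\|\,Z_j)\le\chi^2(Z_j+\nu\,\|\,Z_j)=\E e^{\nu\cdot\nu'}-1
\le|\E\nu|^2+C(\E|\nu|^2)^2\le C(\alpha_j/\eps)^2 .
\]
By the chain rule, the relative entropy between the two chains over the whole
block is at most $Cn^{1-2(a-b)}$, which tends to zero.

Next interpolate the Euler chain as a process $\bar Y$ whose drift is frozen on
each interval $[t_j,t_{j+1})$. The drifts are bounded and Lipschitz, so Girsanov's
theorem gives
\[
\mathrm{KL}(\bar Y\,\|\,Y)
=\frac1{4\eps}\sum_{j=n}^{2n-1}\int_{t_j}^{t_{j+1}}
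\E|\nabla f(\bar Y_t)-\nabla f(\bar Y_{t_j})|^2dt
\le\frac C\eps\sum_{j=n}^{2n-1}\alpha_j(\alpha_j^2+\alpha_j\eps)\le Cn^{1-2a}.
\]
This also tends to zero. Pinsker's inequality and the triangle inequality for
total variation finish the proof.
\end{proof}

\subsection{From Parameters to Policies}

\begin{proof}[Proof of Corollary~\ref{c:tab}]
By Theorem~\ref{t:pert}, the limit set $\Lambda\subset\mathbb T^d$ is almost
surely a summit, say with value $J_*$. The limit set of the policies is its image
under \eqref{eq:tab}. That map factors as $\mathbb T^d\to[0,1]^d\to\Pi$.

The first map, $\vartheta\mapsto q$, is continuous and open onto the cube. Hence
the image $\Lambda'$ of $\Lambda$ is a summit in the cube. Let $O$ be a relatively
open neighborhood of $\Lambda'$ with $J<J_*$ on $O\setminus\Lambda'$.

Call the second map $\varsigma$. It is continuous and onto. Its fibers are
connected: in each simplex, the probabilities determine the $q_j$ up to and
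including the first that equals $1$, and leave the later ones free. On a fiber
that meets $\Lambda'$ we have $J=J_*$. Its intersection with $\Lambda'$ is
therefore both closed and open in the fiber, and so is the whole fiber.
Consequently $\Pi\setminus\varsigma([0,1]^d\setminus O)$ is an open neighborhood
of $\varsigma(\Lambda')$. Each of its other points has a preimage in
$O\setminus\Lambda'$ and thus has $J<J_*$. So $\varsigma(\Lambda')$ is a summit.
\end{proof}

\section{Sharpness}\label{app:trap}

\subsection{Attracting Saddles}

Write $z=(x,y)\in\R\times\R^{d-1}$, and consider an adapted recursion
\begin{equation}\label{eq:rec}
z_{n+1}=z_n+\alpha_n\nabla f(z_n)+\sqrt{2\alpha_n\eps_n}\,\zeta_n,\qquad
\alpha_n\asymp n^{-a},\quad\eps_n\asymp n^{-b},\quad0<b\le a\le1 .
\end{equation}

\begin{lemma}\label{l:trap}
Suppose that either \textup{(A)} $a+b\le1<a+b(d+1)/2$, or \textup{(B)} $a+b>1$ and
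$d=1$. There are an integer $K\ge3$, a polynomial $P$ with $P(x,0)=x^K$, and
$\eta>0$, depending only on $a,b,d$, with the following property. Let $f$ be
analytic with $f=f(0)+P+O(|z|^{K+1})$. Suppose that, for large $n$ and $z_n$ in
some fixed neighborhood of $0$, the conditional law of $\zeta_n$ has mean zero,
covariance within $\eta$ of $I$, and uniformly bounded moments of each order. Then
for every large $n_0$ there is a nonempty open set of values of $z_{n_0}$ from
which $z_n\to0$ with probability at least $1/2$.
\end{lemma}

The origin is not a local maximum of such an $f$, since $f(x,0)>f(0)$ for small
$x>0$. Case (B) is the one-dimensional phenomenon of \citet{pemantle91} and
\citet{karatapanis}. We include a proof for our noise assumptions.

\begin{proof}[Proof in case \textup{(A)}]
Here $d\ge2$. For an odd integer $k\ge9$, set
\[
p=\frac{(k-1)(d-1)}2\ge4,\qquad q=1+\frac{p-1}{k+1}\le p .
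\]
As $k\to\infty$, $q\to(d+1)/2$. Fix $k$ with $a+bq>1$. Then fix $\sigma>0$ with
$2p\sigma<a+bq-1$, and $K>2k+2$ with $\sigma K>b$. Define
\[
V=x^{2k}|y|^2+|y|^{2k+2},\qquad P=x^K-V,\qquad Q=x^2-(k-1)|y|^2,\qquad
H=Q_+^p+|y|^{2p}.
\]
The function $H$ is $C^3$, homogeneous of degree $2p$, and positive away from $0$.

\emph{Step 1: a differential inequality.} Direct calculation gives
\[
\nabla V\cdot\nabla Q=4|y|^2\big(x^{2k}-(k^2-1)|y|^{2k}\big).
\]
This is nonnegative where $Q>0$, because $(k-1)^k\ge k^2-1$. Also
$\nabla V\cdot\nabla|y|^{2p}>0$ for $y\ne0$. So $\nabla V\cdot\nabla H$ is
nonnegative, and is positive off the $x$-axis. At the points $(\pm1,0)$,
\[
\Lap H=p\big(2-2(k-1)(d-1)\big)+4p(p-1)=-2p<0 .
\]
By compactness, there are $N,c_0>0$ with $\Lap H-N\,\nabla V\cdot\nabla H\le-c_0$
on the unit sphere. We deduce that, for all $z$ and all $\eps>0$,
\begin{equation}\label{eq:lyap}
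\eps\Lap H-\nabla V\cdot\nabla H\le-c_0\eps|z|^{2p-2}+C\eps^q .
\end{equation}
Indeed, if $|z|^{2k+2}\ge N\eps$, homogeneity gives this without the last term.
Otherwise the left side is at most $C\eps|z|^{2p-2}$, and
$\eps|z|^{2p-2}\le C\eps^q$.

\emph{Step 2: one update.} Suppose $|z_n|\le n^{-\sigma}$ with $n$ large. Drop the
subscript $n$, and write $w=z_{n+1}-z$ and $\mu=\alpha\eps|z|^{2p-2}$. Taylor's
theorem gives
\[
H(z+w)\le H(z)+\nabla H\cdot w+\tfrac12w^\top\nabla^2H\,w
+C\big(|z|^{2p-3}|w|^3+|w|^{2p}\big).
\]
We bound the conditional mean of each term.
\begin{itemize}
\item Since $\nabla f=-\nabla V+O(|z|^{K-1})$ and $|z|^K=o(\eps)$, the linear term
has mean $-\alpha\nabla V\cdot\nabla H+o(1)\mu$.
\item Since $\alpha\le C\eps$ and $\nabla f(z)=o(1)$, the quadratic term has mean
at most $\alpha\eps\Lap H+(C_H\eta+o(1))\mu$, where $C_H$ depends only on $H$. We
take $\eta=c_0/(4C_H)$.
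\item Since $\E|w|^j\le C(\alpha\eps)^{j/2}$ for $j\le2p$, Young's inequality
bounds the mean of the remainder by $c_0\mu/4+C(\alpha\eps)^p$. Also
$(\alpha\eps)^p\le C\alpha\eps^q$.
\end{itemize}
Together with \eqref{eq:lyap}, these bounds give
\begin{equation}\label{eq:step}
\E[H(z_{n+1})\mid\F_n]\le H(z_n)-c_0\mu/4+C\alpha_n\eps_n^q .
\end{equation}

\emph{Step 3: a shrinking ball.} Let $\mathcal L_n=n^{2p\sigma}H(z_n)$. While
$|z_n|\le n^{-\sigma}$, we have
$H(z_n)/n\le Cn^{-1-2\sigma}|z_n|^{2p-2}=o(1)\mu$, because $a+b\le1$. The negative
term in \eqref{eq:step} therefore absorbs the growth of the weight $n^{2p\sigma}$,
and
\[
\E[\mathcal L_{n+1}\mid\F_n]\le\mathcal L_n+Cn^{2p\sigma-a-bq}.
\]
The last term is summable. At the first time that $|z_n|>n^{-\sigma}$, we have
$\mathcal L_n\ge h_0:=\min_{|z|=1}H>0$. By optional stopping, the probability that
this ever happens after $n_0$ is at most $(\mathcal L_{n_0}+o(1))/h_0$. For large
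$n_0$, this is at most $1/2$ on the open set $\{\mathcal L_{n_0}<h_0/4\}$. If it
never happens, then $z_n\to0$.
\end{proof}

\begin{proof}[Proof in case \textup{(B)}]
Choose $0<\sigma<(a+b-1)/2$ and an odd $K$ with $\sigma(K-2)>1$. Take $P=x^K$ and
$\eta=1$. Choose $\rho>0$ so that the noise hypotheses hold on $[-\rho,\rho]$ and
$0<f'(x)\le C|x|^{K-1}$ for $0<|x|\le\rho$. Let
$e_n=\sqrt{2\alpha_n\eps_n}\,\zeta_n\mathbf 1\{|x_n|\le\rho\}$. Since
$\sum n^{2\sigma}\E e_n^2<\infty$, Doob's inequality shows that, for large $n_0$,
all partial sums of $\sum_{j\ge n_0}j^\sigma e_j$ lie in $[-1/2,1/2]$ with
probability at least $1/2$. On this event, summation by parts shows that
$T_n=\sum_{j\ge n}e_j$ exists and that $|T_n|\le n^{-\sigma}$ for $n\ge n_0$.

Take $n_0^{-\sigma}\le\rho/8$ and $x_{n_0}\in(-\rho/2,-\rho/4)$, and put
$v_n=x_n+T_n$. We show by induction that $-3\rho/4\le v_n\le-n^{-\sigma}$. This
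holds at $n_0$. If it holds at $n$, then $|x_n|\le\min(\rho,2|v_n|)$, and so
\[
v_n\le v_{n+1}=v_n+\alpha_nf'(x_n)\le v_n+C\alpha_n|v_n|^{K-1}
\overset{\rm(a)}\le-n^{-\sigma}+C\alpha_nn^{-\sigma(K-1)}
\overset{\rm(b)}\le-(n+1)^{-\sigma}.
\]
For large $n_0$, \textbf{(a)} holds because $v\mapsto v+C\alpha_n|v|^{K-1}$ is
increasing on $[-\rho,0]$, and \textbf{(b)} holds because $\sigma(K-1)>\sigma+1$.
Thus $v_n$ increases to a limit, $x_n$ has the same limit, and
$\sum\alpha_nf'(x_n)<\infty$. Since $\sum\alpha_n=\infty$, the limit is a zero of
$f'$ in $[-\rho,0]$, and so it is $0$.
\end{proof}

\subsection{Realization as a Coagent Network}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Let $P$ and $K$ be given by Lemma~\ref{l:trap}, for values of $a,b,d$ specified
below. Use $d$ coagents that always execute, ignore their inputs, and output signs
with means $\chi(\theta^i)$. The choice $\chi=\sin$ is the tabular policy
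\eqref{eq:tab}. The choice $\chi=\tanh$ is the log-linear policy with $\phi(u)=u$.
In both cases $\chi$, applied coordinatewise, has an analytic inverse near $0$. Let
\[
\widetilde P(\mu)=\sum_{\mathbf j}c_{\mathbf j}\prod_i\mu_i^{j_i}
\]
be the Taylor polynomial of degree $K$ of
$(P+\frac\lambda2|\cdot|^2)\circ\chi^{-1}$ at $0$.

The action is the vector of outputs, and $\gamma=1/2$. The environment records the
first $K$ actions and then enters an absorbing state. It pays a constant $M$ at
every step, and at time $K-1$ it also pays
\[
2^{K-1}\sum_{\mathbf j}c_{\mathbf j}\prod_i\prod_{t<j_i}U^i_t .
\]
This is a finite MDP. The outputs are independent, so
$J(\theta)=2M+\widetilde P(\chi(\theta))$ and $f=2M+P+O(|\theta|^{K+1})$.

\textbf{(i)} Take $\chi=\sin$ and $\lambda=M=0$. Suppose first that $a+b\le1$, so
that case (A) applies. Near $0$ the update $\Dh_n$ is bounded, so for large $n$ it
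is not clipped there. Then \eqref{eq:pert} has the form \eqref{eq:rec} with
\[
\zeta_n=Z_n+\sqrt{\alpha_n/(2\eps_n)}\,\big(\Dh_n-\nabla J(\theta_n)\big).
\]
Since $b<a$, its covariance tends to $I$ and its moments are bounded. From any
initial parameters, $\theta_{n_0}$ has an everywhere positive density. By
Lemma~\ref{l:trap}, $\theta_n\to0$ with positive probability. If instead $a+b>1$,
use the construction for one coagent and add $d-1$ coagents that do not affect the
reward. Case (B) applies to the first coordinate, which tends to $0$ with positive
probability. In both cases, every limiting policy is improved by an arbitrarily
small increase in the first coagent's mean output.

\textbf{(ii)} Take $\chi=\tanh$ and $b=a$. If $a>1/2$, take $d=1$, which is case
(B). Otherwise take $d$ with $a+a(d+1)/2>1$, which is case (A). We have
\[
\Dh=2M\sum_{t\ge0}2^{-t}(U_t-\tanh\theta)+\Dh',
\]
where $U_t$ is the vector of outputs and $\Dh'$ is bounded independently of $M$.
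At $\theta=0$ the first term has covariance $s^2I$, where $s^2=16M^2/3$. Choose
$M$ so large that all rewards are positive and that $\Cov(\Dh/s\mid\theta)$ is
within $\eta$ of $I$ for $\theta$ near $0$. This is possible because $P$ and $\eta$
do not depend on $M$. After shifting the episode index by $n_0$, \eqref{eq:plain}
has the form \eqref{eq:rec} with $\eps_n=s^2\alpha_n/2$ and bounded noise
$\zeta_n=(\Dh_n-\nabla J(\theta_n))/s$. Lemma~\ref{l:trap} completes the proof.
\end{proof}

\end{document}
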